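# Sharp bounds on the cost of memory in a nonmonotone trust-region line search method with geometric radius enlargement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Amini and Peyghami proposed a trust-region method that backtracks along rejected trial steps and measures decrease from $\eta\max_{0\le j\le N}f_{k-j}+(1-\eta)f_k$. We determine its worst-case iteration complexity, up to constants independent of $N$ and $\eta$, when backtracking starts from the unit step and the radius is enlarged by a fixed factor $\gamma>1$. We assume a Lipschitz gradient, an objective bounded below, bounded model Hessians and Cauchy-type conditions on the step. For sufficiently small $\epsilon$, reaching a gradient norm of at most $\epsilon$ takes order $\Phi(N,\eta)\epsilon^{-2}$ iterations in the worst case, with $\Phi$ explicit. For the maximum rule, $\Phi(N,1)=(N+1)\gamma^N$. For fixed $0<\eta<1$, $\Phi$ grows like $\sqrt N\exp\sqrt{2N\ln\gamma\,|\ln(1-\eta)|}$. The lower bound holds for smooth functions of three variables, with exact, ill-conditioned Hessians and exact subproblem solutions. If the subproblem is re-solved instead, or if only the line search is made monotone, the sharp factor is $1+\eta N$.

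*Keywords:* Unconstrained optimization; Trust-region method; Armijo-type line search; Nonmonotone technique; Worst-case complexity

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1}$$

where $f$ is smooth and possibly nonconvex. At an iterate $x_k$, a trust-region method obtains a trial step $d_k$ from the subproblem

$$\text{minimize } m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\delta_k. \tag{2}$$

Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $B_k$ is symmetric and the norm is Euclidean. In the classical method, each rejected step costs another subproblem. Nocedal and Yuan [1] proposed to search along the rejected step instead. Related algorithms were given by Gertz [2] and by Gu and Mo [3].

A second modification allows the objective to increase. Grippo, Lampariello and Lucidi [4] measured decrease from the largest recent function value, and their rule was carried over to trust regions in [5,6]. Ahookhosh, Amini and Peyghami [7] combined the two modifications, using the reference value

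$$R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$

Their method tests the trial step by the ratio

$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{m_k(0)-m_k(d_k)}. \tag{4}$$

After a rejection, it backtracks until

$$f(x_k+\alpha_kd_k)\le R_k+\beta\alpha_kg_k^Td_k. \tag{5}$$

They studied its global and local convergence and reported better results with small weights than with the maximum rule $\eta_k=1$. Their theory gives no iteration bound and does not separate the two choices.

Iteration bounds are known for the separate ingredients. Monotone trust-region methods reach $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations [8]. Rieussec and Bastin [9] proved this for a broad class of rules that keep the radius above a multiple of the smallest gradient norm seen. The order $\epsilon^{-2}$ is sharp [10]. Cartis, Sampaio and Toint [11] obtained the same order for nonmonotone line searches along gradient-related directions, and Grapiglia and Sachs [12] treated more general reference values.

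The dependence on the memory is explicit in the work of Ding, Tran and Vicente [13] on direct search. Their deterministic bound is linear in the memory, while an exponential factor enters their merit-function estimate for random polling. They name the trust-region extension as future work. We know of no published lower bound that grows with $N$ for a nonmonotone trust-region method.

These results do not cover the combined method. Trust-region steps need not be gradient-related. Moreover, the radius after a line search is tied to the step actually taken, so the usual lower bound on the radius is unavailable.

In this paper, we find the cost of memory in the method of [7]. That method leaves the first trial steplength and the radius enlargement open. We make the standard choices of a unit step and a fixed factor $\gamma>1$. Let $0\le\eta_k\le\eta\le1$ and put $q=1-\eta$, with $0^0=1$. Define

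$$\nu=\max\{j\in\{1,\dots,N+1\}:q^{j(j-1)/2}\ge\gamma^{-N}\},\qquad t=\gamma^{-N/\nu}q^{(\nu-1)/2},\qquad \Phi(N,\eta)=\frac{N+1}{\nu t}. \tag{6}$$

Let $L$ bound both $\|B_k\|$ and the Lipschitz constant of $\nabla f$, and let $f_0-\inf f\le\Delta$. Under the step conditions (9) below, which are taken from [7], and for $\epsilon$ below a threshold depending on $N$, we prove that the worst-case number of iterations is

$$\mathcal T\asymp\Phi(N,\eta)\,\frac{L\Delta}{\epsilon^2}. \tag{7}$$

The implied constants are independent of $N$ and $\eta$. With $\lambda=-\ln(1-\eta)$, we have

$$\Phi(N,1)=(N+1)\gamma^N,\qquad \Phi(N,\eta)\asymp\big(1+\sqrt{\lambda N}\big)\exp\sqrt{2\lambda N\ln\gamma}\quad(0\le\eta\le\bar\eta<1), \tag{8}$$

where the constants in the second relation may depend on $\bar\eta$.

The mechanism is as follows. Successful iterations enlarge the radius. A long trial step can then be cut back by a tiny factor $\alpha_k$, and (5) lets the objective climb almost to $R_k$. Under the maximum rule, one such step can undo nearly all the progress of a window. For fixed $0<\eta<1$, each step undoes only a fraction of it, and the growth of the radius pays for a climb of only about $\sqrt N$ steps.

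Section 2 states the algorithm and its basic properties. Sections 3 and 4 prove the upper and lower bounds in (7). Section 5 treats long memory and two related algorithms, and Section 6 concludes.

## 2. The algorithm and its basic properties

Fix parameters $0<\mu_1\le\mu_2<1$, $0<\rho<1$, $0<\beta<1/2$, $c>0$, $\gamma>1$ and $0<\theta\le1/2$. Unless stated otherwise, a *constant* is a positive number depending only on these parameters. The letter $C$ denotes constants that may change from line to line, and $X\asymp Y$ means $Y/C\le X\le CY$.

**Algorithm 1** (the method of [7] with enlargement factor $\gamma$)

1. *Initialization.* Choose $x_0$, $B_0$, $0<\delta_0\le\bar\delta$, an integer $N\ge0$, $\eta\in[0,1]$ and $\epsilon>0$. Set $k=0$.
2. *Termination.* Stop if $\|g_k\|\le\epsilon$.
3. *Trial step.* Solve (2), possibly inexactly, for $d_k$. Choose $\eta_k\in[0,\eta]$ and compute (3) and (4).
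4. *New point.* If $\hat\rho_k\ge\mu_1$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ satisfying (5). Set $x_{k+1}=x_k+\alpha_kd_k$.
5. *Radius update.* Set
$$\delta_{k+1}=\begin{cases}\min\{c\|x_{k+1}-x_k\|,\delta_k\},&\hat\rho_k<\mu_1,\\ \delta_k,&\mu_1\le\hat\rho_k<\mu_2,\\ \min\{\gamma\delta_k,\bar\delta\},&\hat\rho_k\ge\mu_2.\end{cases}$$
6. *Model update.* Choose $B_{k+1}$, increase $k$ by one and return to Step 2.

As in [7], let $I=\{k:\hat\rho_k\ge\mu_1\}$ and $J=\{k:\hat\rho_k<\mu_1\}$. We use the following assumptions.

**(H1)** The gradient of $f$ is $L$-Lipschitz on $\mathbf R^n$, and $f_0-\inf f\le\Delta$.

**(H2)** The matrices $B_k$ are symmetric and $\|B_k\|\le L$.

**(H3)** The steps satisfy $\|d_k\|\le\delta_k$ and

$$\min\{m_k(0)-m_k(d_k),\,-g_k^Td_k\}\ge\theta\|g_k\|\min\Big\{\delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\}. \tag{9}$$

The convergence analysis in [7] also assumes uniformly positive definite matrices and $\|d_k\|=O(\|g_k\|)$. We assume neither; see Remark 5.1.

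Let $T_\epsilon$ be the index at which the algorithm stops. Let $\mathcal T$ be the supremum of $T_\epsilon$ over all dimensions and all runs satisfying (H1)–(H3), for given $L,\Delta,\epsilon,\delta_0,\bar\delta,N,\eta$. Put

$$E=\frac{L\Delta}{\epsilon^2},\qquad D=\frac{L\delta_0}{\epsilon},\qquad \bar D=\frac{L\bar\delta}{\epsilon}. \tag{10}$$

**Remark 2.1.** Replace $f(x)$ by $L\epsilon^{-2}f(\epsilon x/L)$, divide the matrices by $L$, and multiply all lengths by $L/\epsilon$. This maps runs to runs. In all lemmas and proofs we therefore take $L=\epsilon=1$, $\Delta=E$, $\delta_0=D$ and $\bar\delta=\bar D$.

We begin with the numbers in (6).

**Lemma 2.1.** *Let $w_i=tq^{-i}$ for $0\le i<\nu$. Then:*

*(i) $0<t=w_0\le\dots\le w_{\nu-1}\le1$ and $\prod_{i<\nu}w_i=\gamma^{-N}$;*

*(ii) $q^\nu\le\gamma^2t$ and $\sum_{i=\nu}^Nq^i\le\gamma\nu t/(\gamma-1)$;*

*(iii) the relations (8) hold.*

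**Proof.** The definition of $\nu$ gives $q^{(\nu-1)/2}\ge\gamma^{-N/\nu}$, and (i) follows. For $\eta=1$ we have $\nu=1$ and $t=\gamma^{-N}$, which gives the first relation in (8). For the remaining claims we distinguish two cases.

*Case 1: $\nu=N+1$.* Then $\gamma^{-2}\le t\le1$ and the sum in (ii) is empty. For $\eta<1$ we also have $\lambda N\le2\ln\gamma$. Both sides of the second relation in (8) are therefore of order one.

*Case 2: $\nu\le N$.* Maximality gives $q^{(\nu+1)/2}<\gamma^{-N/\nu}$, so $q^\nu<t\le1/\gamma$. Hence
$$\sum_{i\ge\nu}q^i\le\frac{\nu q^\nu}{1-q^\nu}\le\frac{\gamma\nu t}{\gamma-1}.$$
Now let $\eta\le\bar\eta<1$, so that $\lambda$ is bounded. We have
$$\lambda\nu(\nu-1)\le2N\ln\gamma<\lambda\nu(\nu+1).$$
Thus $\ln(1/t)$ and $\sqrt{2\lambda N\ln\gamma}$ both lie in $[(\nu-1)\lambda,(\nu+1)\lambda]$, and their difference is bounded. Moreover $\lambda\nu^2\asymp N$, where for $\nu=1$ we use the bound on $\lambda$. Consequently $1\le(N+1)/\nu\asymp\sqrt{\lambda N}$, and (8) follows. □

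For the rest of this section and in Section 3, assume (H1)–(H3) and $D\ge\gamma$. Fix a finite integer $T\le T_\epsilon$. All iterations considered have index $k<T$, so $\|g_k\|>1$.

**Lemma 2.2.** *Step 4 is well defined, and*

$$\alpha_k<1\quad\Longrightarrow\quad\alpha_k\ge\rho\,|g_k^Td_k|/\|d_k\|^2. \tag{11}$$

*The sequence $\{F_k\}$ is nonincreasing, and for $p\le k$,*

$$F_p-R_k\ge q(F_p-f_k)\ge0. \tag{12}$$

**Proof.** We have $f(x_k+\alpha d_k)\le f_k+\alpha g_k^Td_k+\frac12\alpha^2\|d_k\|^2$. Since $f_k\le R_k$ and $\beta<1/2$, every positive $\alpha\le|g_k^Td_k|/\|d_k\|^2$ satisfies (5). This proves the first assertion and (11).

Both acceptance tests imply $f_{k+1}\le R_k\le F_k$, so $F_{k+1}\le F_k$. Finally, $R_k\le\eta F_k+qf_k\le\eta F_p+qf_k$, which gives (12). □

Define the constants
$$\delta_*=\theta(1-\mu_2),\qquad a=\theta\delta_*\min\{\mu_1/\gamma^2,\ \beta/c\},\qquad b=\min\{1/2,\ c\rho\theta\}.$$
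Call iteration $k$ *small* if $\delta_k<\delta_*$, and *large* otherwise. Let $K(p,p')$ be the number of large iterations in $[p,p')$.

**Lemma 2.3.** *A small iteration satisfies*

$$\delta_{k+1}=\gamma\delta_k,\qquad f_k-f_{k+1}\ge\mu_2\theta\delta_k. \tag{13}$$

*A large iteration satisfies*

$$R_k-f_{k+1}\ge a\,\delta_{k+1}/\delta_k, \tag{14}$$

$$\delta_{k+1}\ge b\,\delta_*^2/\delta_k, \tag{15}$$

$$\delta_{k+1}<\delta_k\quad\Longrightarrow\quad f_{k+1}\le f_k+\delta_{k+1}^2/(2c^2). \tag{16}$$

**Proof.** At a small iteration the predicted reduction is at least $\theta\delta_k$, while
$$f(x_k+d_k)-m_k(d_k)\le\delta_k^2\le(1-\mu_2)\theta\delta_k.$$
Thus $f_k-f(x_k+d_k)\ge\mu_2(m_k(0)-m_k(d_k))$, and $\hat\rho_k\ge\mu_2$. Since $\gamma\delta_k<\gamma\le\bar D$, we obtain (13).

At a large iteration, both quantities on the left of (9) are at least $\theta\delta_*\|g_k\|\ge\theta\delta_*$. If $k\in I$, then $R_k-f_{k+1}\ge\mu_1\theta\delta_*\ge a\gamma$. If $k\in J$, then $R_k-f_{k+1}\ge\beta\theta\delta_*\alpha_k$ and $\delta_{k+1}/\delta_k\le c\alpha_k$. This proves (14).

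If $\delta_{k+1}\ge\delta_k$, then (15) is immediate. Otherwise $\delta_{k+1}=c\alpha_k\|d_k\|$, and (16) follows from (H1) and $g_k^Td_k<0$. For $\alpha_k=1$, the Cauchy–Schwarz inequality gives $\|d_k\|\ge\theta\delta_*$. For $\alpha_k<1$, (11) gives $\alpha_k\|d_k\|\ge\rho\theta\delta_*/\delta_k$. Each estimate implies (15). □

**Lemma 2.4.** *We have $T\le C(K(0,T)+\ln D)$. The first $T$ iterations use at most $C(T+\ln D)$ function evaluations.*

**Proof.** Put $K=K(0,T)$ and $V_k=|\ln(\delta_k/\delta_*)|$, so that $V_0\le C\ln D$. By (15), a large iteration increases $V_k$ by at most $\ln(\gamma/b)$. The same bound holds for a small iteration with $\delta_{k+1}\ge\delta_*$. There are at most $K$ of the latter, because iteration $0$ is large. Every other iteration decreases $V_k$ by $\ln\gamma$. Hence
$$(T-2K)\ln\gamma\le V_0+2K\ln(\gamma/b),$$
which proves the first claim.

Iteration $k$ uses $1+\log_{1/\rho}(1/\alpha_k)$ evaluations, and $\delta_{k+1}/\delta_k\le\max\{c,\gamma\}\alpha_k$. Therefore
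$$\sum_{k<T}\ln(1/\alpha_k)\le T\ln\max\{c,\gamma\}+V_0+V_T\le C(T+\ln D).\qquad\square$$

## 3. Complexity analysis

We first show that the objective can return close to an earlier maximum only if the radius contracts sharply on the way.

**Lemma 3.1.** *Suppose that $0\le p<k_0\le T$ and that iteration $k_0-1$ is large. Let $k_1>\dots>k_r$ be all the large iterations in $[p,k_0)$, and put $z_i=\delta_{k_i}/\delta_{k_{i+1}}$ for $0\le i<r$. Then*

$$F_p-f_{k_i}\ge q(F_p-f_{k_{i+1}})+az_i\qquad(0\le i<r), \tag{17}$$

*and consequently*

$$F_p-f_{k_0}\ge a\sum_{i<r}q^iz_i. \tag{18}$$

**Proof.** By (12), it suffices for (17) to show that $R_{k_{i+1}}-f_{k_i}\ge az_i$. If $k_i=k_{i+1}+1$, this is (14).

Otherwise $i\ge1$, and the iterations strictly between $k_{i+1}$ and $k_i$ are small. By (13) they decrease $f$, and $\delta_*\le\delta_{k_i}<\gamma\delta_*$. Thus $z_i<\gamma$, and the last of them decreases $f$ by at least $\mu_2\theta\delta_*/\gamma\ge a\gamma$. Since $f_{k_{i+1}+1}\le R_{k_{i+1}}$, we obtain (17). Iterating it gives (18). □

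The next lemma is the main estimate. It uses the logarithm of the radius, truncated at a level proportional to $t$. Define
$$A_0=\max\Big\{\frac{\gamma\ln\gamma}{\mu_2\theta},\frac{\gamma\delta_*}{a}\Big\},\qquad \kappa=\min\Big\{\frac{\delta_*}9,\frac{2c^2}{A_0}\Big\},\qquad A=\frac{A_0}\kappa,\qquad U_k=\ln\max\{\delta_k,\kappa t\}.$$
Note that $Aa\ge\gamma\delta_*/\kappa>1$, and that $U_{k+1}-U_k\le\ln\gamma$ for every $k$.

**Lemma 3.2.** *Suppose that $0\le p<p'\le T$ and $p'-p\le N+1$. Then*

$$\frac{\nu}{N+1}K(p,p')\le U_p-U_{p'}+\frac At(F_p-f_{p'}). \tag{19}$$

**Proof.** Call a large iteration a *collapse* if $\delta_{k+1}<\kappa t$. We claim that small iterations and collapses satisfy

$$K(k,k+1)\le U_k-U_{k+1}+\frac At(f_k-f_{k+1}). \tag{20}$$

At a small iteration the left side is zero and $f$ decreases. Either $U_{k+1}=U_k$, or $\delta_k>\kappa t/\gamma$. In the latter case (13) gives $(A/t)(f_k-f_{k+1})\ge A_0\mu_2\theta/\gamma\ge\ln\gamma$.

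At a collapse, $U_k-U_{k+1}\ge\ln9>2$, while (16) gives $(A/t)(f_k-f_{k+1})\ge-A_0\kappa t/(2c^2)\ge-1$. This proves (20).

Let $k_0\in[p,p']$ be the least index such that every iteration in $[k_0,p')$ is small or a collapse. We sum (20) over this interval. Since $\nu\le N+1$, it remains to prove (19) with $k_0$ in place of $p'$. This is trivial if $k_0=p$.

Otherwise iteration $k_0-1$ is large and $\delta_{k_0}\ge\kappa t$. Use the notation of Lemma 3.1, so that $K(p,k_0)=r$. The inequality $\ln z\le z-1$, applied to $z=Aaz_i/w_i$, gives
$$\ln z_i\le\frac At\,aq^iz_i-1+\ln\frac{w_i}{Aa}.$$
Let $j=\min\{r,\nu\}$. Summing over $i<j$ and using (18), we get

$$U_{k_0}-U_p\le\frac At(F_p-f_{k_0})-j+\Big[U_{k_j}-U_p+\sum_{i<j}\ln\frac{w_i}{Aa}\Big]. \tag{21}$$

We show that the bracket is nonpositive.

*Case 1: $j=\nu$.* By Lemma 2.1(i), the sum is at most $-N\ln\gamma$. Also $U_{k_j}-U_p\le N\ln\gamma$, because $k_j-p\le N$.

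*Case 2: $j=r<\nu$.* Every term of the sum is negative, and the first is at most $\ln(\kappa t/(\gamma\delta_*))$. Either $k_r=p$, or iteration $k_r-1$ is small and $\delta_{k_r}<\gamma\delta_*$. In both situations $U_{k_r}-U_p\le\ln(\gamma\delta_*/(\kappa t))$.

Finally, $r$ and $\nu$ are at most $N+1$, so $j\ge\nu r/(N+1)$. Thus (21) gives the required inequality. □

**Theorem 3.3.** *Suppose that (H1)–(H3) hold and $D\ge\gamma$. For all $N\ge0$ and $\eta\in[0,1]$, Algorithm 1 stops after at most*
$$C\,\Phi(N,\eta)\,(E+\ln D)$$
*iterations and function evaluations.*

**Proof.** We trace the maximizers in (3) backwards, as in [6,11]. Set $p_0=T$. While $p_j>0$, choose a nonnegative index $p_{j+1}\in[p_j-1-N,\,p_j-1]$ with $f_{p_{j+1}}=F_{p_j-1}$. The sequence ends at $0$. Since $f_{p_{j+1}}\ge F_{p_j}$,
$$F_{p_{j+1}}-f_{p_j}\le(F_{p_{j+1}}-F_{p_j})+(f_{p_{j+1}}-f_{p_j}).$$
The right sides telescope, and their sum is at most $2E$. Summing (19) over the intervals $[p_{j+1},p_j)$ yields
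$$\frac\nu{N+1}K(0,T)\le\ln\frac D{\kappa t}+\frac{2AE}t\le\frac{\ln(D/\kappa)+1+2AE}{t}.$$
Hence $K(0,T)\le C\Phi(N,\eta)(E+\ln D)$. Since $\Phi\ge1$ and $T\le T_\epsilon$ was arbitrary, Lemma 2.4 completes the proof. □

## 4. Worst-case examples

We prescribe a run and then fit a function to it. This approach, and the use of long steps in auxiliary coordinates to control the variation of the Hessian, come from Cartis, Gould and Toint [10]. Here the rejected trial points must also be controlled, so we place the iterates on a staircase.

By *safeguarded BFGS* we mean the update used in the experiments of [7]. It applies the BFGS formula if $(x_{k+1}-x_k)^T(g_{k+1}-g_k)>0$, and sets $B_{k+1}=B_k$ otherwise.

Given numbers $\alpha_k\in\{1,\rho,\rho^2,\dots\}$, define radii and values by

$$\delta_{k+1}=\begin{cases}\min\{\gamma\delta_k,\bar\delta\},&\alpha_k=1,\\ \min\{c\alpha_k,1\}\delta_k,&\alpha_k<1,\end{cases}\qquad \varphi_0=0,\quad \varphi_{k+1}=\eta\max_{0\le j\le\min\{k,N\}}\varphi_{k-j}+q\varphi_k-\alpha_k. \tag{22}$$

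**Lemma 4.1.** *There is a constant $C_0\ge1$ with the following property. Let $T\ge0$ be an integer, and suppose that $\Lambda=\min_{k\le T}\alpha_k\delta_k\ge4C_0/(1-\rho)$. Then there is $f\in C^\infty(\mathbf R^3)$, with bounded level sets, such that*
$$\|\nabla^2f\|\le1,\qquad\|\nabla^3f\|\le C\Lambda^{-3/2},\qquad f(0)-\inf f\le C_0\big(3-\min_{k\le T}\varphi_k\big).$$
*Started from $x_0=0$ with $\eta_k=\eta$, exact Hessians and exact solutions of (2), Algorithm 1 satisfies (H2), (H3) and $\|g_k\|>1$ for all $k\le T$. Safeguarded BFGS with $B_0=\nabla^2f(0)$ produces the same points $x_0,\dots,x_T$.*

**Proof.** We construct $f$ under the hypothesis
$$S:=(1-\rho)\Lambda/4\ge1,$$
with $\|\nabla^2f\|\le C_0$ and $f(0)-\inf f\le3-\min_k\varphi_k$. The lemma follows by applying this construction to the radii divided by $C_0$, and then replacing $f(x)$ by $C_0f(x/C_0)$.

*Step 1: The prescribed data.* Let $h_k\ge0$ be the maximum in (22) minus $\varphi_k$. These maxima do not increase, so $h_{k+1}\le qh_k+1$. Induction gives $\eta h_k\le1$. Therefore
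$$|\varphi_{k+1}-\varphi_k|=|\eta h_k-\alpha_k|\le1.$$

Write $x=(u,v)\in\mathbf R^2\times\mathbf R$. Let $e_k=(1,0)$ for even $k$ and $e_k=(0,1)$ for odd $k$. For $0\le k\le T$, put
$$\omega=\frac1{4(T+1)},\qquad\tau=\frac\omega{\bar\delta^2},\qquad\xi_k=1+(k+1)\omega,\qquad\ell_k=\sqrt{\delta_k^2-\xi_k^2},$$
$$B=\operatorname{diag}(\tau,\tau,1),\qquad d_k=(\ell_ke_k,-\xi_k),\qquad g_k=-Bd_k=(-\tau\ell_ke_k,\xi_k).$$
Define $x_k=(u_k,v_k)$ by $x_0=0$ and $x_{k+1}=x_k+\alpha_kd_k$. Since $1<\xi_k\le5/4$ and $\delta_k\ge4$, we have $\ell_k\ge3\delta_k/4$. Thus

$$\|d_k\|=\delta_k,\qquad\|g_k\|>1,\qquad0<-g_k^Td_k\le2,\qquad\alpha_k\ell_k\ge\frac{3S}{1-\rho}. \tag{23}$$

*Step 2: The function.* Fix the following $C^\infty$ functions, independently of all the data:

- a nondecreasing $\sigma$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$;
- $\chi:\mathbf R^2\to[0,1]$, equal to $1$ near $0$ and supported in the open unit disk;
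- $\Omega\ge0$, with $\Omega(u)=0$ for $\|u\|\le1$ and $\Omega(u)=\|u\|$ for $\|u\|\ge2$;
- $\Theta\ge0$, with $\Theta(z)=z^2/2$ for $|z|\le2$ and $\Theta(z)=|z|$ for $|z|\ge3$.

Using superscripts for coordinates, set
$$Q_j(u)=\sigma\Big(\frac{u^1-u_j^1}S\Big)\sigma\Big(\frac{u^2-u_j^2}S\Big),$$
$$P_k(u)=-1-\frac{\xi_k^2}2-\tau\ell_ke_k^T(u-u_k)+\frac\tau2\|u-u_k\|^2.$$
With $\psi_k=v_k-\xi_k$ and $S'=(T+2)\bar\delta$, let
$$\phi(u)=1+\sum_{j=1}^T(\varphi_j-\varphi_{j-1})Q_j(u)+\sum_{k=0}^T\chi\Big(\frac{u-u_k}S\Big)P_k(u)+\Omega(u/S'),$$
$$\psi(u)=\psi_0+\sum_{j=1}^T(\psi_j-\psi_{j-1})Q_j(u).$$
Finally, put $W(z)=S^3\Theta(z/S^{3/2})$ and

$$f(u,v)=\phi(u)+W(v-\psi(u)). \tag{24}$$

*Step 3: Global bounds.* The function $Q_j$ is constant near $u$ unless a coordinate of $u-u_j$ lies in $[-2S,-S]$. In each coordinate, the points $u_j$ take every value at most twice, and distinct values differ by at least $3S$. Hence at any point at most four of the $Q_j$ fail to be locally constant. Their coefficients in $\phi$ and $\psi$ have modulus at most $2$.

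The disks of radius $S$ about the points $u_k$ are disjoint. Since $S$ and $\ell_k$ are at most $\bar\delta$, the polynomial $P_k$ has uniformly bounded coefficients in the variable $(u-u_k)/S$, and $|P_k|\le4$ on its disk. Therefore
$$\|\nabla^i\phi\|+\|\nabla^i\psi\|\le CS^{-i}\qquad(i=1,2,3).$$
Also $|W'|\le CS^{3/2}$, $|W''|\le C$ and $|W'''|\le CS^{-3/2}$. The chain rule gives
$$\|\nabla^2f\|\le C(S^{-2}+1+S^{3/2}S^{-2})\le C_0,$$
$$\|\nabla^3f\|\le C(S^{-3}+S^{-3/2}+S^{-2}+S^{3/2}S^{-3})\le CS^{-3/2}.$$

Since $1\ge Q_1\ge\dots\ge Q_T\ge0$, the first sum in $\phi$ is a convex combination of $\varphi_0,\dots,\varphi_T$. Thus $f\ge\min_k\varphi_k-3$. The level sets are bounded because $\psi$ is bounded, while $\phi$ and $W$ tend to infinity.

*Step 4: Values at the relevant points.* The term involving $\Omega$ vanishes near all iterates and trial points. Near $u_k$ we have $Q_j=1$ for $j\le k$ and $Q_j=0$ for $j>k$. So, near $x_k$,
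$$f(u,v)=1+\varphi_k+P_k(u)+\tfrac12(v-v_k+\xi_k)^2.$$
Hence $f(x_k)=\varphi_k$, $\nabla f(x_k)=g_k$ and $\nabla^2f(x_k)=B$. By (22), the corresponding reference values are $R_k=\varphi_{k+1}+\alpha_k$.

Let $k<T$ and $\alpha_k/\rho\le\alpha\le1$. The planar part of $x_k+\alpha d_k$ is $u=u_{k+1}+se_k$, where $s\ge3S$ by (23). For $j\le k+1$, both coordinates of $u-u_j$ are nonnegative and one is at least $3S$. For $j\ge k+2$, we have $e_{k+1}^T(u-u_j)\le-3S$.

Thus every term involving $\chi$ vanishes at $u$, and $Q_j(u)$ equals $1$ for $j\le k+1$ and $0$ otherwise. Consequently

$$f(x_k+\alpha d_k)\ge1+\varphi_{k+1}\ge R_k. \tag{25}$$

*Step 5: The run.* Since $B$ is positive definite and $d_k=-B^{-1}g_k$ is feasible, $d_k$ is the unique solution of (2). Condition (9) holds because $\|B\|=1$, $\theta\le1/2$ and
$$2(m_k(0)-m_k(d_k))=-g_k^Td_k\ge\|g_k\|^2.$$

If $\alpha_k=1$, the numerator of (4) is $1$ and its denominator is at most $1$. The step is accepted with $\hat\rho_k\ge\mu_2$.

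If $\alpha_k<1$, then (25) shows that $\hat\rho_k\le0$ and that every trial steplength larger than $\alpha_k$ fails (5). The steplength $\alpha_k$ passes, since $\beta|g_k^Td_k|\le1$. In both cases the radius follows (22). By induction, the algorithm generates $x_0,\dots,x_T$.

Finally, $e_k^Te_{k+1}=0$ gives
$$(x_{k+1}-x_k)^T(g_{k+1}-g_k)=\alpha_k(\tau\ell_k^2-\omega\xi_k)<0.$$
Safeguarded BFGS therefore skips every update and keeps $B_k=B$. □

We now choose the steplengths. An auxiliary memory $M\le N$ is included for use in Section 5.

**Lemma 4.2.** *Let $0\le M\le N$, and suppose that $M=N$ or $\eta>0$. Compute $\nu,t,w_i$ with $M$ in place of $N$. There are steplengths for which the sequences (22) satisfy*
$$\alpha_k\delta_k\ge\min\{1,1/c\}\gamma^{-M}\delta_0,\qquad\varphi_k\ge-C_1\frac{\nu t}{N+1}\,k-N\qquad(k\ge0).$$
*Here $C_1$ is a constant if $M=N$, and may also depend on $\eta$ otherwise.*

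**Proof.** Divide the iterations into consecutive blocks of length $N+1$. In the block starting at $p$, write $k=p+N-i$ with $0\le i\le N$.

If $i<\nu$ and $\gamma w_i\le\rho\min\{1,c\}$, let $\alpha_k$ be the smallest of the numbers $1,\rho,\rho^2,\dots$ with $c\alpha_k\ge\gamma w_i$. Then $\alpha_k\le\rho$ and $c\alpha_k<\gamma w_i/\rho\le1$. In all other cases let $\alpha_k=1$. For every $i<\nu$ we obtain

$$\alpha_{p+N-i}\le\frac{\gamma w_i}{\rho\min\{1,c\}}. \tag{26}$$

Since $w_i$ is nondecreasing in $i$, each block consists of some number $j$ of unit steps followed by backtracking steps. Let $\Pi\le1$ be the product of the factors $c\alpha_k$ over the latter. Lemma 2.1(i) gives
$$\Pi\ge\gamma^{-M},\qquad\gamma^j\Pi\ge\gamma^{N+1}\prod_{i<\nu}w_i\ge1.$$
If a block starts with radius at least $\Pi\delta_0$, its unit steps bring the radius to at least $\delta_0$. The radius then stays at least $\Pi\delta_0$ until the next block. By induction, $\delta_k\ge\gamma^{-M}\delta_0$ for all $k$. Since $\alpha_k\delta_k$ equals $\delta_k$ or $\delta_{k+1}/c$, the first claim follows.

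For $p\le k\le p+N$, the maximum in (22) is at least $\varphi_p$. Hence $\varphi_p-\varphi_{k+1}\le q(\varphi_p-\varphi_k)+\alpha_k$. By (26),
$$\varphi_p-\varphi_{p+N+1}\le\sum_{i=0}^Nq^i\alpha_{p+N-i}\le C\nu t+\sum_{i=\nu}^Nq^i.$$
By Lemma 2.1(ii), the last sum is at most $C\nu t$ if $M=N$, and at most $\gamma^2t/\eta$ if $\eta>0$. Thus a full block lowers $\varphi$ by at most $C_1\nu t$. A single iteration lowers it by at most $1$, which proves the second claim. □

**Theorem 4.3.** *There is a constant $C$ such that the following holds for all $N\ge0$ and $\eta\in[0,1]$. If $D\ge C\gamma^N$ and $E\ge C(N+1)$, then there is $f\in C^\infty(\mathbf R^3)$ with bounded level sets, satisfying (H1) and*

$$\|\nabla^3f\|\le C\sqrt{L\epsilon}\,(\gamma^N/\delta_0)^{3/2}, \tag{27}$$

*on which Algorithm 1 takes at least $\Phi(N,\eta)E/C$ iterations. Here $\eta_k=\eta$ and the subproblems are solved exactly. The matrices are either the exact Hessians or the safeguarded BFGS matrices started from $B_0=\nabla^2f(x_0)$. Assumptions (H2) and (H3) hold during these iterations.*

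**Proof.** Take the steplengths of Lemma 4.2, and set
$$T=\Big\lfloor\frac{(N+1)E}{2C_0C_1\nu t}\Big\rfloor.$$
If $D\ge C\gamma^M$ with $C$ large enough, Lemma 4.1 applies. If also $E\ge2C_0(N+3)$, it gives
$$f(0)-\inf f\le C_0(N+3)+E/2\le E.$$
Thus (H1) holds, and

$$T_\epsilon\ge T+1\ge\frac1{2C_0C_1}\,\frac{N+1}{M+1}\,\Phi(M,\eta)\,E. \tag{28}$$

Now take $M=N$. Undoing the scaling of Remark 2.1 multiplies third derivatives by $L^2/\epsilon$. Since $\Lambda\ge\gamma^{-N}D/C$, this gives (27). □

These runs can be continued under (H2) and (H3), for instance with exact Hessians and Cauchy steps. Theorems 3.3 and 4.3 therefore give the main result.

**Corollary 4.1.** *There is a constant $C$ such that, whenever $D\ge C\gamma^N$ and $E\ge C(N+1)+\ln D$,*
$$\mathcal T\asymp\Phi(N,\eta)\,L\Delta\,\epsilon^{-2},$$
*uniformly in $N\ge0$ and $\eta\in[0,1]$. For fixed $N,L,\Delta,\delta_0$, both conditions hold for all sufficiently small $\epsilon$.*

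**Remark 4.1.** The right side of (27) tends to zero with $\epsilon$. Prescribing a positive Lipschitz constant for the Hessian therefore does not improve (7) for small $\epsilon$. Also, every trial step in the examples lies on the trust-region boundary. The lower bound thus persists if the radius is enlarged only after boundary steps.

## 5. Long memory and two related algorithms

Corollary 4.1 covers memories up to about $\log_\gamma D$. Beyond that point, the cap on the radius limits the climb, and the growth in $N$ becomes linear.

**Theorem 5.1.** *Fix $\eta\in(0,1]$ and the ratio $\bar\delta/\delta_0$, and allow constants to depend on them. There is a constant $C$ such that, if $D\ge C$ and $E\ge C(N+1)+\ln D$, then*
$$\mathcal T\asymp\frac{N+1}{M+1}\,\Phi(M,\eta)\,E,\qquad M=\min\{N,\lfloor\log_\gamma D\rfloor\}.$$

**Proof.** By (8), a bounded change in $M$ changes $\Phi(M,\eta)/(M+1)$ by a bounded factor. The lower bound therefore follows from (28), with auxiliary memory $\min\{N,\lfloor\log_\gamma(D/C)\rfloor\}$.

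For the upper bound, let $\bar M=\lceil\log_\gamma(\bar D/\delta_*)\rceil$, which differs from $\log_\gamma D$ by a bounded amount. If $N<\bar M$, Theorem 3.3 suffices. Otherwise compute $\nu$ and $t$ with $\bar M$ in place of $N$. We claim that, for $p<k\le T$,

$$K(p,k)\ge\nu+1\quad\Longrightarrow\quad F_p-f_k\ge\nu t/C. \tag{29}$$

Let $k_0-1$ be the last large iteration before $k$. Then $f_k\le f_{k_0}$ by (13). We use the notation of Lemma 3.1.

*Case 1: $\eta<1$.* We have $z_1\cdots z_\nu=\delta_{k_1}/\delta_{k_{\nu+1}}\ge\gamma^{-\bar M}$. By (18) and the arithmetic–geometric mean inequality,
$$F_p-f_{k_0}\ge aq\sum_{i=1}^\nu q^{i-1}z_i\ge aq\,\nu t.$$

*Case 2: $\eta=1$.* Here $\nu=1$ and $t\le\delta_*/\bar D$. By (17),
$$h:=F_p-f_{k_1}\ge a\delta_{k_1}/\bar D\ge at.$$
If $\delta_{k_0}<\delta_{k_1}$ and $\delta_{k_0}^2\le c^2h$, then (16) gives $F_p-f_{k_0}\ge h/2$. Otherwise
$$z_0\ge\min\{1,c\sqrt h/\delta_{k_1}\}\ge\min\{1,c\sqrt a/\bar D\}\ge t/C,$$
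and (18) applies. This proves (29).

By (29), $F_{p'}\le F_p-\nu t/C$ whenever $K(p,p')\ge N+\nu+1$. Hence
$$K(0,T)\le(N+\nu+1)\Big(\frac{CE}{\nu t}+1\Big).$$
Since $\nu t\le\nu\le N+1\le E$ and $\ln D\le E$, Lemma 2.4 gives $T\le C(N+1)E/(\nu t)$, as required. □

For example, fix $L,\Delta,\delta_0,\bar\delta$, take $N=\lceil\log_\gamma(1/\epsilon)\rceil$, and let $\epsilon\to0$. The maximum rule then has worst-case complexity of order $\epsilon^{-3}\ln(1/\epsilon)$. Every fixed $\eta\in(0,1)$ gives $\epsilon^{-2-o(1)}$.

The superlinear cost of memory is caused by the use of $R_k$ in the line search. To show this, we consider two variants that keep the nonmonotone ratio (4):

- **Variant A** replaces $R_k$ by $f_k$ in (5).
- **Variant B** re-solves the subproblem: for $k\in J$ it sets $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$. These iterations are counted, and they enter the window in (3).

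**Theorem 5.2.** *There is a constant $C$ such that, if $D\ge C$ and $E\ge C(N+1)+\ln D$, then the worst-case number of iterations of either variant under (H1)–(H3) is of order $(1+\eta N)E$, uniformly in $N\ge0$ and $\eta\in[0,1]$.*

**Proof.** Relations (13) and (15) hold for both variants, and hence so does the first claim of Lemma 2.4. Relation (14) holds except at the rejected steps of Variant B.

Call iteration $k$ *productive* if $R_k-f_{k+1}\ge a/2$. An unproductive large iteration belongs to $J$ and has $\delta_{k+1}\le\delta_k/2$. An unproductive small iteration has $\delta_{k+1}<\delta_*/2$, by (13) and the definition of $a$. Neither kind increases $f$.

Let $\pi_k$ count the productive iterations before $k$, and put $h=a/(2(1+\eta N))$. We show by induction that $f_k\le f_0-h\pi_k$. Only a productive iteration needs checking. The induction hypothesis gives $F_k\le f_0-h(\pi_k-N)$, so
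$$f_{k+1}\le f_0-h\pi_k+\eta Nh-a/2=f_0-h(\pi_k+1).$$
Thus $\pi_T\le E/h$.

The quantity $\ln\max\{\delta_k,\delta_*/2\}$ increases by at most $\ln\gamma$ at a productive iteration. It is unchanged at an unproductive small iteration, and decreases by at least $\ln2$ at an unproductive large one. Hence $K(0,T)\le C(\pi_T+\ln D)$, and Lemma 2.4 gives the upper bound.

For the lower bound, take $\alpha_k=1$ for all $k$ in (22), and put $h'=1/(1+\eta N)$. We claim that $\varphi_k\ge-h'(k+N)$. If this holds up to $k$, the maximum in (22) is at least $\varphi_{\max\{k-N,0\}}\ge-h'k$. Therefore
$$\varphi_{k+1}\ge-\eta h'k-qh'(k+N)-1=-h'(k+1+N).$$
Now apply Lemma 4.1 with $T=\lfloor(1+\eta N)E/(2C_0)\rfloor$. As in Theorem 4.3, the resulting function satisfies (H1). None of the first $T$ steps is rejected, so both variants generate this run. □

**Remark 5.1.** The Hessians in Section 4 are positive definite at the iterates, but their smallest eigenvalue tends to zero with $\epsilon$. Ill-conditioning cannot be avoided in examples with positive definite matrices.

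Indeed, suppose that $B_k\succeq\zeta LI$ with $0<\zeta\le1$. After scaling, $m_k(d_k)<m_k(0)$ implies $|g_k^Td_k|\ge\zeta\|d_k\|^2/2$, so (11) gives $\alpha_k\ge\rho\zeta/2$. Every large iteration of Algorithm 1 then has $R_k-f_{k+1}\ge\zeta/C$. The first induction above, together with Lemma 2.4, gives
$$T_\epsilon\le C\big(\zeta^{-1}(1+\eta N)E+\ln D\big)\qquad(D\ge\gamma).$$
Under the uniform positive definiteness assumed in [7], the cost of memory is therefore at most linear, with a factor proportional to the bound on the condition numbers.

## 6. Conclusions

We have determined the worst-case complexity of the method of [7] under (H1)–(H3), with a unit first steplength and geometric radius enlargement. For small tolerances, the bounds match up to constants independent of the memory and the weight. The cost of memory is exponential in $N$ for the maximum rule, and exponential in $\sqrt N$ for a fixed weight in $(0,1)$.

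This gives theoretical support to the convex combination (3). The experiments in [7] use $N=10$ and $\eta_k\le0.15$. For $\gamma=2$, formula (6) gives $\Phi(10,0.15)\approx5.1$, whereas $\Phi(10,1)=11264$. These factors describe worst cases up to constants, and do not predict typical performance.

The results also show that a nonmonotone search along rejected steps can require far more subproblem solutions, in the worst case, than re-solving does. Keeping $R_k$ in the ratio and using $f_k$ in the line search restores the factor $1+\eta N$, and still avoids re-solving.

## References

[1] J. Nocedal, Y. Yuan, Combining trust region and line search techniques, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, Dordrecht, 1998, pp. 153–175.

[2] E.M. Gertz, A quasi-Newton trust-region method, Math. Program. 100 (2004) 447–470.

[3] N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, Comput. Math. Appl. 55 (2008) 2158–2172.

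[4] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[5] N.Y. Deng, Y. Xiao, F.J. Zhou, Nonmonotonic trust region algorithm, J. Optim. Theory Appl. 76 (1993) 259–285.

[6] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, Math. Program. 77 (1997) 69–94.

[7] M. Ahookhosh, K. Amini, M.R. Peyghami, A nonmonotone trust-region line search method for large-scale unconstrained optimization, Appl. Math. Model. 36 (2012) 478–487.

[8] S. Gratton, A. Sartenaer, Ph.L. Toint, Recursive trust-region methods for multiscale nonlinear optimization, SIAM J. Optim. 19 (2008) 414–444.

[9] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[10] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

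[11] C. Cartis, Ph.R. Sampaio, Ph.L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization 64 (2015) 1349–1361.

[12] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, Numer. Algorithms 87 (2021) 779–796.

[13] A. Ding, T.H. Tran, L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567, 2026.
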